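# Postselected hypothesis testing at a prescribed rate of postselection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regula, Lami, and Wilde showed that, when errors are conditioned on a conclusive outcome, the asymmetric error exponent is the Hilbert projective metric in every finite-dimensional general probabilistic theory, however its systems are composed. Their theorem lets conclusive outcomes be arbitrarily rare. We determine the exponent when $n$ copies must give a conclusive outcome with probability at least $e^{-nK}$, for every $K>0$ and any two sets of i.i.d. hypotheses. We do this for the quantum tensor product and for the minimal and maximal tensor products of an arbitrary finite-dimensional theory with unrestricted effects. The last two bound all other composites. The answer is a variational formula over functions of a single-copy state, with no regularisation. For two states it tends to the Hilbert metric as $K\to\infty$. We evaluate the two extreme cases to leading order for nearby interior states, and deduce that the exponents at finite $K$ are independent of the composite exactly when the theory is classical.

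## I. Introduction

### A. Background

Hypothesis testing asks how reliably one can decide which of two states, $\rho$ or $\sigma$, a source emits. For many copies of a quantum state, the best asymmetric error exponent is the relative entropy $D(\rho\|\sigma)$ [1, 2]. Regula, Lami, and Wilde [3] allowed a third, inconclusive outcome and conditioned the errors on its absence. They proved that the exponent then becomes the Hilbert projective metric
$$D_\Omega(\rho\|\sigma)=D_{\max}(\rho\|\sigma)+D_{\max}(\sigma\|\rho),\qquad D_{\max}(\rho\|\sigma)=\log\inf\{\lambda:\rho\le\lambda\sigma\}.$$
In symmetric testing it becomes the Thompson metric $D_\Xi$, the larger of the two summands. Both results hold in every general probabilistic theory (GPT) and for every way of composing the copies.

These results do not say what can be achieved with less postselection. For two quantum states, Ji and Regula [4] found the exact trade-off between the conditional error exponents and the decay rates of the conclusive probabilities. Their answer involves the sandwiched Rényi divergences, which also govern the strong converse exponent [5].

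The underlying methods depend on spectral theory. Stein's lemma has been extended to Euclidean Jordan algebras [6], and it is known for separable quantum measurements [7]. A general cone has no spectral theory, however, and its minimal tensor product admits measurements with no quantum counterpart [8]. For composite hypotheses, the postselected results of [3, 9] leave the conclusive probability unconstrained and are in general regularised. To our knowledge, the trade-off has not been determined for general theories or for composite hypotheses.

### B. Setting

A GPT consists of a finite-dimensional real vector space $V$ with $\dim V\ge2$, a closed, pointed and generating convex cone $C\subset V$, and a unit effect $U\in\operatorname{int}C^*$. Its state space is $S=\{x\in C:U(x)=1\}$. The theory is classical if $S$ is a simplex. Logarithms are natural.

A *composite* is a sequence of closed convex cones $C_n\subset V^{\otimes n}$ lying between the minimal and maximal tensor powers of $C$. As in [3], every $T$ with $T,\,U^{\otimes n}-T\in C_n^*$ is an effect. We use $\bullet\in\{\max,\mathrm Q,\min\}$ to label three composites.

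- In the maximal tensor product, $T$ and $U^{\otimes n}-T$ are sums of products of elements of $C^*$.
- In quantum theory, $S$ consists of the $d\times d$ density matrices, and $0\le T\le\mathbb 1$.
- In the minimal tensor product, $T$ is any $n$-linear form with values in $[0,1]$ on $S^n$.

The first has the fewest effects and the last has the most. We write $T[\omega]=\langle T,\omega^{\otimes n}\rangle$ and extend all multilinear forms to the complexification $V_{\mathbb C}$.

The hypotheses are two non-empty sets $\mathcal A,\mathcal B\subseteq S$, and the source emits $\omega^{\otimes n}$ for an unknown $\omega$ in one of them. A test is a measurement $\{M_1,M_2,M_?\}$, with conclusive probability $\pi(\omega)=M_1[\omega]+M_2[\omega]$. We study
$$\overline\beta_\varepsilon(n,K)=\inf\left\{\sup_{\sigma\in\mathcal B}\frac{M_1[\sigma]}{\pi(\sigma)}\ \middle|\ \sup_{\rho\in\mathcal A}\frac{M_2[\rho]}{\pi(\rho)}\le\varepsilon,\quad \pi\ge e^{-nK}\text{ on }\mathcal A\cup\mathcal B\right\}.$$
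For single states, replacing the last constraint by $\pi>0$ gives the error studied in [3].

A function is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on complex lines. It is *log-homogeneous* if $\varphi(\lambda z)=\varphi(z)+\log|\lambda|$ for $\lambda\in\mathbb C\setminus\{0\}$. We use standard properties of psh functions freely [10]. We also write
$$z\prec\omega\quad\text{if}\quad z=\sum_i\xi_ix_i,\quad \omega=\sum_i|\xi_i|x_i\quad\text{for finitely many }\xi_i\in\mathbb C,\ x_i\in S.$$
Then $\nu(z)=\min\{U(\omega):z\prec\omega\}$ is a norm on $V_{\mathbb C}$ that equals $1$ on $S$. Its unit ball is the convex hull of $\{e^{i\alpha}x:\alpha\in\mathbb R,\ x\in S\}$.

We define three classes of continuous functions $\varphi:S\to(-\infty,0]$, whose members we call ***profiles***.

- $\mathcal P_{\max}$ consists of those that are finite maxima of functions $\sum_i\mu_i\log e_i(\omega)$, where $\mu$ is a finite probability vector and $e_i\in C^*$.
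- $\mathcal P_{\mathrm Q}$ consists of those for which $X\mapsto\varphi(XX^\dagger/\operatorname{Tr}XX^\dagger)+\log\operatorname{Tr}XX^\dagger$ is psh on the non-zero $d\times d$ matrices.
- $\mathcal P_{\min}$ consists of those with a continuous, log-homogeneous, psh extension to $V_{\mathbb C}\setminus\{0\}$ satisfying
$$z\prec\omega\ \Longrightarrow\ \varphi(z)\le\varphi(\omega).\tag{1}$$

Each class is convex, contains $0$, and is closed under subtracting positive constants. In $\mathcal P_{\min}$, the zero function is extended by $\log\nu$. None of the definitions involves more than one copy of the system.

### C. Results

**Asymmetric hypothesis testing.** For each of the three composites, all $\mathcal A,\mathcal B$, all $\varepsilon\in(0,1)$ and all $K>0$, we prove in Theorem 4 that the exponent of $\overline\beta_\varepsilon(n,K)$ is
$$E_\bullet(K)=\sup_{\varphi_1,\varphi_2\in\mathcal P_\bullet}\left\{\inf_{\mathcal B}(\varphi_2-\varphi_1)\ \middle|\ \varphi_1\ge\max\{\varphi_2,-K\}\text{ on }\mathcal A,\ \ \varphi_2\ge-K\text{ on }\mathcal B\right\}.\tag{2}$$
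For two states, (2) tends to $D_\Omega$ as $K\to\infty$. When $D_\Omega<\infty$, it reduces to an expression in Rényi-type divergences (Corollary 5). The main step, carried out in Section II, is to show that profiles describe exactly how acceptance probabilities can decay.

**Symmetric hypothesis testing.** For two states with $D_\Omega<\infty$, Section IV gives the corresponding refinement of the Thompson metric.

**Dependence on the composite.** For nearby interior states, $E_{\max}$ and $E_{\min}$ are determined to leading order by the measured and the prepared Fisher information, respectively (Theorem 7). We deduce that they differ, for some pair of states and some $K$, in every non-classical theory (Theorem 9).

## II. Acceptance profiles

**Theorem 1.** *Let $\bullet\in\{\max,\mathrm Q,\min\}$ and $\delta>0$.*

*(a) For every $\varphi\in\mathcal P_\bullet$ and all large $n$, some $n$-copy effect $T$ satisfies $|\frac1n\log T[\omega]-\varphi(\omega)|\le\delta$ on $S$.*

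*(b) For every $c>0$ and all large $n$, each $n$-copy effect $T$ admits $\varphi\in\mathcal P_\bullet$ with $|\max\{\frac1n\log T[\omega],-c\}-\varphi(\omega)|\le\delta$ on $S$.*

We need two published results. The first follows from the asymptotic expansion of the Bergman kernel.

**Lemma 2** (Tian [11], Zelditch [12]). *Let $\Psi$ be smooth and log-homogeneous on $\mathbb C^m\setminus\{0\}$, and strictly psh on every affine hyperplane avoiding $0$. For each $N$ there are finitely many homogeneous polynomials $p_j$ of degree $N$ such that $\frac1{2N}\log\sum_j|p_j|^2-\Psi$ tends to $0$ in $C^2$ on projective space as $N\to\infty$.*

The second builds on work of De Angelis.

**Lemma 3** (Tan and To [13]). *Let $P$ be a non-constant real homogeneous polynomial in $J$ variables. Suppose that*

1. *$P$ is positive at each standard basis vector;*
2. *$\partial_jP(\xi)>0$ whenever $\xi\in\mathbb R_+^J\setminus\{0\}$ and $\xi_j=0$;*
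3. *$|P(\xi)|<P(|\xi_1|,\dots,|\xi_J|)$ for every $\xi\in\mathbb C^J$ that is not a complex multiple of a vector in $\mathbb R_+^J$.*

*Then all coefficients of $P^l$ are positive for all large $l$.*

We will also *mollify* continuous log-homogeneous psh functions. This means averaging $\Psi(Lz)$ over $L\in\mathrm{GL}_m(\mathbb C)$ against a smooth density concentrated near the identity. The result is smooth, log-homogeneous, psh and uniformly close to $\Psi$.

### A. Maximal tensor product

**Proof of Theorem 1 for $\bullet=\max$.** (a) Consider one of the terms $\psi=\sum_i\mu_i\log e_i$ in the maximum defining $\varphi$. We may assume that all $\mu_i>0$ and $\psi\not\equiv-\infty$. Let $\omega_*$ maximise $\psi$ on $S$, and put $m_i=\mu_ie_i/e_i(\omega_*)$. First-order optimality gives $\sum_im_i\le U$, so the $m_i$ can be completed to a measurement $m$. Moreover,
$$\psi(\omega)=\psi(\omega_*)-D(\mu\|m(\omega)),\qquad\psi(\omega_*)\le0.\tag{3}$$

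Choose integers $n_i$ with sum $n$ and $n_i/n\to\mu_i$. Measure every copy with $m$, and accept with probability $e^{n\psi(\omega_*)}$ if each outcome $i$ occurs $n_i$ times. By Stirling's formula, the $n$th root of the acceptance probability tends uniformly to $e^\psi$. If the term $\psi$ is selected uniformly at random, the limit becomes $e^\varphi$. This limit is bounded away from zero, so the logarithms converge uniformly too.

(b) The polynomial $T[\omega]$ is a sum of products of $n$ elements of $C^*$. By Carathéodory's theorem in the space of polynomials, $(n+1)^{\dim V}$ products suffice. Let $\varphi$ be the maximum of $-c$ and the logarithms of these products divided by $n$. The error is at most $\frac{\dim V}n\log(n+1)$. ∎

### B. Quantum theory

**Proof of Theorem 1 for $\bullet=\mathrm Q$.** (a) Let $\Psi$ be half the psh function in the definition of $\mathcal P_{\mathrm Q}$. Mollify it, take a convex combination giving a small weight to $\log\|X\|_2$, and apply Lemma 2. For all large $n$ we obtain a sum $B(X)$ of squared moduli of homogeneous polynomials of degree $n$, with $|\frac1n\log B-2\Psi|\le\delta/3$. Since $\Psi(XW)=\Psi(X)$ for unitary $W$, this bound survives averaging $B(XW)$ over $W$.

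After averaging, $B(X)=\langle X^{\otimes n}|Q|X^{\otimes n}\rangle$, where $Q\ge0$ acts on $\mathrm{Sym}^n(\mathbb C^d\otimes\mathbb C^d)$ and commutes with all $(\mathbb 1\otimes W)^{\otimes n}$. Schur–Weyl duality gives
$$(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda,\qquad\mathrm{Sym}^n(\mathbb C^d\otimes\mathbb C^d)\cong\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal U_\lambda,$$
where the $\mathcal U_\lambda$ are inequivalent irreducible representations of the unitary group. Hence $Q=\bigoplus_\lambda T_\lambda\otimes\mathbb 1$ with $T_\lambda\ge0$.

The operator $T=\bigoplus_\lambda T_\lambda\otimes\mathbb 1_{\mathcal V_\lambda}$ satisfies $T[XX^\dagger]=B(X)$. Averaging $B$ over the unit sphere shows that $\|T\|\le\operatorname{Tr}Q\le(n+1)^{d^2}e^{n\delta/3}$. Dividing $T$ by this bound gives the required effect.

(b) The logarithm of $T[XX^\dagger]=\|T^{1/2}X^{\otimes n}\|_2^2$ is psh. Thus $\max\{\frac1n\log T[\omega],-c\}$ is itself a profile. ∎

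### C. Minimal tensor product

Here a polynomial that is positive on $S$ is not enough, because its multilinear form must be positive on all products of states. We will obtain this from Lemma 3. That lemma needs an exact inequality, so the approximation of $\varphi$ must be controlled to second order near the real states.

**Proof of Theorem 1 for $\bullet=\min$.** (b) Multilinear expansion gives $|T[z]|\le T[\omega]$ whenever $z\prec\omega$. Therefore $\max\{\frac1n\log|T[z]|,\ \log\nu(z)-c\}$ is an extension of the required kind.

(a) It suffices to reach an error $O(\delta)$, for small $\delta$, with a constant depending only on $\varphi$. Averaging $\varphi(z)$ and $\varphi(\bar z)$, we may assume that $\varphi$ is invariant under conjugation. Put $H=\{x\in V:U(x)=1\}$ and $H_0=\ker U$. Fix a Euclidean norm on $V$ and extend it to a Hermitian norm on $V_{\mathbb C}$.

*Step 1: smoothing in the real directions.* Fix $x_0\in\operatorname{relint}S$ and a small $\eta>0$. Choose a polytope $S'$ with $S\subseteq S'\subset H$ and $(1-\eta)S'+\eta x_0\subset\operatorname{relint}S$. For small $u\in H_0$, the invertible map
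$$L_uz=(1-\eta)z+U(z)(\eta x_0+u)$$
sends $S'$ into $S$. Let $\psi(z)=\int\varphi(L_uz)\chi(u)\,du$, where $\chi$ is a smooth probability density with sufficiently small support around $0$.

The function $\psi$ is continuous, log-homogeneous, psh and invariant under conjugation. It satisfies (1) even for decompositions with $x_i\in S'$. On $S'$ we have $\min_S\varphi\le\psi\le0$, and we can arrange that $|\psi-\varphi|\le\delta$ on $S$.

Work in the chart $z=x+iy$ with $x\in H$ and $y\in H_0$. There $\psi$ is a convolution in $x$, so all its $x$-derivatives exist and are jointly continuous. Write $\psi''$ for the Hessian in $x$. We claim that, uniformly for $x$ in compact sets,
$$\psi(x+iy)\ge\psi(x)-\tfrac12\psi''(x)[y,y]-o(\|y\|^2).\tag{4}$$
Indeed, $w(a,t)=\psi(x+(a+it)y)$ is subharmonic. For $|a|,|t|<2$ it satisfies $w_{aa}\le\Lambda$, with a constant $\Lambda=\psi''(x)[y,y]+o(\|y\|^2)$. Hence $w_{tt}\ge-\Lambda$ as a distribution. Since $w$ is continuous, $w(0,t)+\Lambda t^2/2$ is convex in $t$. It is also even, so its value at $1$ is at least its value at $0$. This is (4).

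*Step 2: a smooth minorant.* For any $\kappa>0$ we construct a smooth log-homogeneous $\psi_\kappa$ such that
$$\psi_\kappa\le\psi,\qquad\psi_\kappa=\psi\text{ on }S',\qquad\psi_\kappa+\tfrac\kappa2\log\|z\|\text{ is psh}.\tag{5}$$

Take an open ball $\mathcal D\subset H$ containing $S'$, and a smooth $b\ge0$ that vanishes on $S'$ and equals $1$ on $\partial\mathcal D$. On $\mathcal O=\{x+iy:x\in\mathcal D,\ \|y\|<r\}$ define
$$q(x+iy)=\psi(x)-\tfrac12\psi''(x)[y,y]-\gamma\big(\|y\|^2+b(x)\big).$$
The Levi form of the first two terms is $O(\|y\|)$, while $\log\|z\|$ is strictly psh in the chart. Choose $\gamma>0$ small and then $r>0$ small. Then $q+\frac\kappa2\log\|z\|$ is psh on $\mathcal O$, and (4) gives $q\le\psi-\gamma(\|y\|^2/2+b)$ on $\overline{\mathcal O}$. In particular, $q\le\psi-4\tau$ on $\partial\mathcal O$ for some $\tau>0$.

Let $\tilde\psi$ be a mollification of $\psi$ with $|\tilde\psi-\psi|\le\tau/2$. Let $\operatorname{rmax}$ be a regularised maximum [10]. This is a smooth, convex, non-decreasing function of two variables that commutes with adding a common constant. We take it to exceed the maximum by at most $\tau/2$, and to equal the maximum when the arguments differ by at least $\tau/2$. Set
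$$\psi_\kappa=\operatorname{rmax}(q,\tilde\psi-2\tau)\quad\text{on }\mathcal O,$$
extend this log-homogeneously, and set $\psi_\kappa=\tilde\psi-2\tau$ elsewhere.

The two definitions agree near $\partial\mathcal O$, and $\psi_\kappa=q=\psi$ on $S'$. Both arguments of $\operatorname{rmax}$ are at most $\psi$. Where they differ by less than $\tau/2$, we have $\psi_\kappa\le\tilde\psi-\tau\le\psi$. Finally, $\operatorname{rmax}$ preserves plurisubharmonicity. This proves (5).

*Step 3: a polynomial.* Apply Lemma 2 to $\Psi=(\psi_\kappa+\kappa\log\|z\|)/(1+\kappa)$, and let $R_N$ be the difference that tends to zero. The polynomial
$$G(z)=\sum_jp_j(z)\,\overline{p_j(\bar z)}$$
is homogeneous of degree $2N$ and has real coefficients. Cauchy–Schwarz and (5) give
$$\frac{1+\kappa}{2N}\log|G(z)|\le\psi(z)+\zeta(z),\qquad\zeta(z)=\kappa\log\|z\|+\frac{1+\kappa}2\big(R_N(z)+R_N(\bar z)\big).\tag{6}$$
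On $S'$, we have $G>0$ and equality holds.

Let $x_1,\dots,x_J$ be the vertices of $S'$. For $\xi\in\mathbb C^J$ with $\sum_j|\xi_j|=1$, put
$$z=\sum_j\xi_jx_j,\qquad\omega=\sum_j|\xi_j|x_j,\qquad\Delta=1-|U(z)|.$$
We claim that, if $\kappa$ is small and then $N$ is large,
$$\zeta(z)-\zeta(\omega)\le\delta\Delta/2\quad\text{whenever }z\ne0.\tag{7}$$

For $\Delta>1/2$ this holds because $\|z\|/\|\omega\|$ is bounded above and $R_N\to0$ uniformly. For $\Delta\le1/2$, multiply $\xi$ by a phase so that $U(z)>0$, which leaves $\zeta(z)$ unchanged. Then $\sum_j(|\xi_j|-\operatorname{Re}\xi_j)=\Delta$, and Cauchy–Schwarz gives
$$\sum_j\big|\xi_j-|\xi_j|\big|\le\sqrt{2\Delta}.\tag{8}$$
Thus $\|\operatorname{Re}z-\omega\|$ and $\|\operatorname{Im}z\|^2$ are both $O(\Delta)$.

The points $z,\bar z,\omega$ lie in a fixed compact convex subset of $\{\operatorname{Re}U\ge1/2\}$. On this set the $C^2$ norm of $\zeta$ is $O(\kappa)+o(1)$ as $N\to\infty$. Since $\zeta$ is even in $\operatorname{Im}z$, its Taylor expansion at $\operatorname{Re}z$ has no term linear in $\operatorname{Im}z$. Hence $\zeta(z)-\zeta(\omega)\le(O(\kappa)+o(1))\Delta$, which proves (7). We may also require that $\kappa\le\delta$, $N\ge1/\delta$ and $|\zeta|\le\delta$ on $S'$.

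By (6), (7) and $\psi(z)\le\psi(\omega)$, we have $|G(z)|\le e^{N\delta\Delta}G(\omega)$. Consequently $f=G\,U^{\lceil2N\delta\rceil}$ satisfies
$$|f(z)|\le e^{-N\delta\Delta}f(\omega).\tag{9}$$
This also holds, trivially, when $z=0$. On $S'$, equality in (6) gives $(\log f)/\deg f=\psi+O(\delta)$.

*Step 4: an effect.* Let $P(\xi)=f(\sum_j\xi_jx_j)$. Condition 1 of Lemma 3 holds because $f>0$ on $S'$, and condition 3 follows from (9). For condition 2, take a probability vector $\xi$ with $\xi_j=0$. Let $\xi^\pm$ be obtained by replacing that entry with $\pm t$, where $0<t<1$. By (9) and homogeneity,
$$P(\xi^-)\le e^{-2N\delta t/(1+t)}P(\xi^+).$$
Letting $t\downarrow0$ gives $\partial_jP(\xi)\ge N\delta P(\xi)>0$.

Put $l=\lfloor n/\deg f\rfloor$, and let $T$ be the symmetric $n$-linear form with $T[z]=f(z)^lU(z)^{n-l\deg f}$. Denote by $T_\alpha$ its value on a tuple containing $\alpha_j$ copies of each $x_j$, so that
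$$T\Big[\sum_j\xi_jx_j\Big]=\sum_\alpha\binom n\alpha T_\alpha\,\xi^\alpha.$$
For large $n$, Lemma 3 shows that every $T_\alpha$ is non-negative. Evaluating at $\xi=\alpha/n$ and using the type bound $\binom n\alpha(\alpha/n)^\alpha\ge(n+1)^{-J}$, we obtain
$$0\le T_\alpha\le(n+1)^J\max\{1,\max_{S'}f^l\}.$$
By multilinearity the same bounds hold on $S^n$. Dividing $T$ by the right-hand side gives an effect. Since $\psi\le0$ on $S'$, this effect satisfies $\frac1n\log T[\omega]=\varphi(\omega)+O(\delta)$ on $S$ for all large $n$. ∎

## III. Asymmetric case

### A. Asymptotic error exponent

**Theorem 4.** *For $\bullet\in\{\max,\mathrm Q,\min\}$, all non-empty $\mathcal A,\mathcal B\subseteq S$, all $\varepsilon\in(0,1)$ and all $K\in(0,\infty)$,*
$$\lim_{n\to\infty}-\frac1n\log\overline\beta_\varepsilon(n,K)=E_\bullet(K)\in[0,\infty].$$
*For any other composite, the lower and upper limits lie between $E_{\max}(K)$ and $E_{\min}(K)$.*

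**Proof.** *Achievability.* Let $(\varphi_1,\varphi_2)$ be feasible in (2) with value $B$. Fix $\eta\in(0,1)$ and $0<5\delta<\eta K$. Theorem 1(a) gives effects $T_1$ and $T_2$ for the profiles $(1-\eta)\varphi_1$ and $(1-\eta)\varphi_2-3\delta$. As in [4], we combine them by a coin toss and set $M_i=T_i/2$.

On $\mathcal A$ we have $M_1/M_2\ge e^{n\delta}$, so the conditional type I error is eventually below $\varepsilon$. On $\mathcal A\cup\mathcal B$ we have $\pi\ge\frac12e^{-n((1-\eta)K+4\delta)}$, which eventually exceeds $e^{-nK}$. On $\mathcal B$ we have $M_1/M_2\le e^{-n((1-\eta)B-5\delta)}$. Now let $\eta,\delta\to0$.

*Converse.* The pair $(0,0)$ shows that $E_\bullet(K)\ge0$. Suppose that, for some $B>0$ and infinitely many $n$, a feasible test has conditional type II error at most $e^{-nB}$. Fix $\delta\in(0,1)$ and put $u_i=\frac1n\log M_i[\,\cdot\,]$. For large such $n$,
$$u_1\ge-K-\delta,\quad u_1\ge u_2-\delta\quad\text{on }\mathcal A,$$
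$$u_2\ge-K-\delta,\quad u_2-u_1\ge B-\delta\quad\text{on }\mathcal B.$$
These inequalities persist when $u_i$ is replaced by $\max\{u_i,-c\}$ with $c=K+B+1$. Let $\varphi_i$ be the profiles given by Theorem 1(b), and put $\lambda=K/(K+5\delta)$. Then $(\lambda\varphi_1,\lambda(\varphi_2-3\delta))$ is feasible in (2), with value at least $\lambda(B-6\delta)$. Hence $E_\bullet(K)\ge B$.

The last assertion follows from the inclusions between the sets of measurements. ∎

**Remark.** In quantum theory, let $\mathcal A=\{\rho\}$, let $\mathcal B$ be compact, and suppose that all these states have eigenvalues at least $\lambda>0$. Rescaling a test so that $\|M_1+M_2\|=1$ preserves its conditional errors and gives $\pi\ge\lambda^n$. For $K\ge\log(1/\lambda)$, formula (2) therefore evaluates the regularised Hilbert metric of [3, Theorem 5] for the sets $\operatorname{conv}\{\sigma^{\otimes n}:\sigma\in\mathcal B\}$.

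### B. Two states

For $s>1$, define
$$D_s^\bullet(\rho\|\sigma)=\sup_{\varphi\in\mathcal P_\bullet}\Big\{\frac s{s-1}\varphi(\rho)-\varphi(\sigma)\Big\}.$$

**Corollary 5.** *Let $\mathcal A=\{\rho\}$ and $\mathcal B=\{\sigma\}$. Then $E_\bullet(K)\to D_\Omega(\rho\|\sigma)$ as $K\to\infty$. If $D_\Omega(\rho\|\sigma)<\infty$, then for every $K>0$,*
$$E_\bullet(K)=\inf_{s,t>1}\Big\{D^\bullet_s(\rho\|\sigma)+\frac{t-1}tD^\bullet_t(\sigma\|\rho)+\frac K{s-1}+\frac Kt\Big\}.\tag{10}$$
*In that case, $D_s^{\max}$ is the single-copy measured Rényi divergence and $D_s^{\mathrm Q}$ is the sandwiched Rényi divergence.*

The quantum case of (10) belongs to the trade-off of Ji and Regula [4] and is included for comparison.

**Proof.** If $\rho\le\lambda\sigma$, then $T[\rho]\le\lambda^nT[\sigma]$ for every effect. By Theorem 1(a), every profile therefore obeys
$$\varphi(\rho)-\varphi(\sigma)\le D_{\max}(\rho\|\sigma).\tag{11}$$
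This gives $E_\bullet\le D_\Omega$. By cone duality, $D_{\max}(\rho\|\sigma)$ is the supremum of $\log(e(\rho)/e(\sigma))$ over $e\in\operatorname{int}C^*$. Take $e_1,e_2$ approaching these suprema for the two orders of $\rho,\sigma$, scaled so that $e_i\le U$ and $e_1(\rho)=e_2(\rho)$. The profiles $\log e_i$ are feasible for large $K$, which proves the limit.

Now assume $D_\Omega<\infty$. Take a feasible pair and put $a=-\varphi_1(\rho)\le K$. Then
$$-\varphi_1(\sigma)\le D_s^\bullet(\rho\|\sigma)+\frac{sa}{s-1},\qquad\varphi_2(\sigma)\le\frac{t-1}t\big(D_t^\bullet(\sigma\|\rho)-a\big).$$
Adding these proves "$\le$" in (10).

For the reverse inequality, let $r(a)$ and $w(a)$ be the suprema of $-\varphi(\sigma)$ and $\varphi(\sigma)$, respectively, over profiles with $\varphi(\rho)=-a$. Both functions are finite and concave on $[0,\infty)$, and $w\le w(0)=0$. Subtracting constants from profiles shows that $r(a)-a$ and $w(a)+a$ are non-decreasing. Since $w(K)\ge-K$ is witnessed by a constant profile, we have $E_\bullet(K)\ge r(K)+w(K)$.

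At $K$, the function $r$ has a supergradient $\lambda\ge1$, and $w$ has a supergradient $-\mu$ with $\mu\in[0,1]$. Therefore
$$r(K)=\sup_\varphi\{\lambda\varphi(\rho)-\varphi(\sigma)\}+\lambda K,\qquad w(K)=\sup_\varphi\{\varphi(\sigma)-\mu\varphi(\rho)\}-\mu K.\tag{12}$$
Substitute $\lambda=s/(s-1)$ and $\mu=(t-1)/t$. The endpoint values can be approached from inside. Indeed, increasing $\lambda$ or decreasing $\mu$ cannot increase the suprema, since $\varphi\le0$, and the second supremum tends to $0$ as $\mu\downarrow0$ by (11). This proves (10).

The identification of $D^{\max}_s$ follows from (3) and the classical formula
$$D_s(P\|Q)=\max_\mu\Big\{D(\mu\|Q)-\frac s{s-1}D(\mu\|P)\Big\},$$
where $\mu$ ranges over distributions on the common support. For the upper bound, use the term of $\varphi$ that is largest at $\rho$. For the lower bound, use $\max\{-D(\mu\|m(\omega)),-c\}$ with $c$ large.

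In quantum theory, Theorem 1(a) and data processing bound $D^{\mathrm Q}_s$ above by the sandwiched divergence. The profiles $\max\{-\frac1nD(\mu\|m(\omega^{\otimes n})),-c\}$, with $m$ an $n$-copy measurement, bound it below by the regularised measured divergence. These two divergences coincide [5]. ∎

## IV. Symmetric case

Fix priors $p,q>0$ with $p+q=1$. Let $\overline p_{\rm err}(n,K)$ be the infimum of
$$\frac{pM_2[\rho]+qM_1[\sigma]}{p\pi(\rho)+q\pi(\sigma)}$$
over tests whose denominator is at least $e^{-nK}$.

**Corollary 6.** *For each of the three composites, if $D_\Omega(\rho\|\sigma)<\infty$ and $K>0$, then*
$$\lim_{n\to\infty}-\frac1n\log\overline p_{\rm err}(n,K)=\max\{\Lambda_K(\rho\|\sigma),\Lambda_K(\sigma\|\rho)\},\qquad\Lambda_K=\inf_{s>1}\Big\{D_s^\bullet+\frac K{s-1}\Big\}.$$
*This tends to $D_\Xi(\rho\|\sigma)$ as $K\to\infty$.*

**Proof.** By the argument around (12),
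$$\Lambda_K(\rho\|\sigma)=r(K)-K=\sup\{\varphi(\rho)-\varphi(\sigma):\varphi\in\mathcal P_\bullet,\ \varphi(\rho)\ge-K\}.$$
This tends to $D_{\max}(\rho\|\sigma)$, as in Corollary 5. For achievability, let $M_1$ realise $(1-\eta)\varphi$ by Theorem 1(a), set $M_2=0$, and let $\eta\to0$. The two states can also be interchanged.

Conversely, suppose that the conditional error is at most $e^{-nB}$, with $B>0$ and denominator $\bar\pi\ge e^{-nK}$. For large $n$, one of $pM_1[\rho]$ and $qM_2[\sigma]$ is at least $\bar\pi/4$, say the first. We also have $qM_1[\sigma]\le e^{-nB}\bar\pi$. Theorem 1(b), with $c=K+B+1$, gives a profile with $\varphi(\rho)\ge-K-2\delta$ and $\varphi(\rho)-\varphi(\sigma)\ge B-3\delta$. Multiply it by $K/(K+2\delta)$ and let $\delta\to0$. ∎

## V. Dependence on the composite

### A. Nearby states

Let $\rho\in\operatorname{relint}S$ and let $v\ne0$ satisfy $U(v)=0$. The measured and prepared Fisher informations are
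$$F_{\rm meas}=\sup_m\sum_j\frac{m_j(v)^2}{m_j(\rho)},\qquad F_{\rm prep}=\inf\Big\{\sum_i\ell_i^2U(y_i)\ \Big|\ \sum_iy_i=\rho,\ \sum_i\ell_iy_i=v\Big\}.$$
Here $m$ ranges over single-copy measurements, $y_i\in C$, $\ell_i\in\mathbb R$, and all sums are finite. The second quantity is the GPT version of Matsumoto's reverse estimation [14].

For any measurement and decomposition, $m_j(y_i)$ is a joint distribution of $(i,j)$. The two objectives are $\mathbb E[\mathbb E[\ell\mid j]^2]$ and $\mathbb E[\ell^2]$, so $0<F_{\rm meas}\le F_{\rm prep}$.

**Theorem 7.** *Let $\mathcal A=\{\rho\}$ and $\mathcal B=\{\rho+\theta v\}$, with $\rho,v$ as above. For every $\kappa>0$,*
$$\lim_{\theta\downarrow0}\frac{E_{\max}(\kappa\theta^2)}{\theta^2}=\Gamma(\kappa,F_{\rm meas}/2),\qquad\lim_{\theta\downarrow0}\frac{E_{\min}(\kappa\theta^2)}{\theta^2}=\Gamma(\kappa,F_{\rm prep}/2),$$
*where $\Gamma(\kappa,I)=(\sqrt\kappa+\sqrt I)^2$ for $\kappa\le I$, and $\Gamma(\kappa,I)=4\sqrt{\kappa I}$ for $\kappa\ge I$.*

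The proof rests on an explicit profile.

**Lemma 8.** *Let $h,k\in V^*$ satisfy $h^2<k$ on $S$, and put $g=U-h^2/(2k)$. Then $\max\{\log g,-c\}\in\mathcal P_{\min}$ for all sufficiently small $c>0$.*

**Proof.** For $y\in\mathbb C$, put $e_y=U+yh+y^2k/2$. For real $y,t$ we have, pointwise on $S$,
$$|e_{y+it}|^2=e_y^2-t^2\big[ke_y-(h+yk)^2-t^2k^2/4\big].$$
At $y=t=0$ the bracket equals $k-h^2>0$. Thus $|e_{y+it}|\le e_y$ on $S$ for all small real $y,t$, strictly if $t\ne0$.

Suppose that
$$z\prec\omega\in S,\qquad|U(z)|\ge1-\eta,\qquad|h(z)|\le\eta,\tag{13}$$
and multiply $z$ by a phase so that $U(z)>0$. By (8), $\nu(z-\omega)\le\sqrt{2\eta}$. The functional $k$ is bounded away from zero on $S$. Hence, uniformly as $\eta\to0$, we have $g(z)\to1$ and $\arg k(z)\to0$, and both $y_0=-h(\omega)/k(\omega)$ and $y_*=-h(z)/k(z)$ tend to $0$.

Completing the square gives $e_y(z)=g(z)+\frac12k(z)(y-y_*)^2$. Thus $|e_y(z)|\ge|g(z)|$ on the straight line where $k(z)(y-y_*)^2/g(z)\ge0$. This line passes through $y_*$ and its slope tends to zero. It therefore contains a point $y_0+it$ with $t\to0$. Fixing $\eta$ small enough, we conclude that (13) implies
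$$|g(z)|\le|e_{y_0+it}(z)|\le e_{y_0}(\omega)=g(\omega)\le1.\tag{14}$$
If $|g(z)|=1$, then $h(\omega)=0$ and $t=0$. It follows that $|U(z)|=1$, so $z$ is a multiple of $\omega$ and $h(z)=0$.

Consider the open set
$$W=\{z:|U(z)|>(1-\eta/2)\nu(z),\ |h(z)|<\eta\nu(z)/2\}.$$
Applying (14) to a decomposition attaining $\nu(z)$ shows that $|g|\le\nu$ on $\overline W\setminus\{0\}$, strictly on its boundary. By homogeneity and compactness, $|g|\le e^{-2c}\nu$ on that boundary for small $c$. We also take $c$ so small that $e^{-c}(1-\eta/2)\ge1-\eta$ and $g\le e^{-c}$ on $S\setminus W$.

Define $\varphi=\max\{\log|g|,\log\nu-c\}$ on $W$, and $\varphi=\log\nu-c$ elsewhere. The definitions agree near the boundary, so $\varphi$ is continuous, log-homogeneous and psh. On $S$ it equals $\max\{\log g,-c\}$.

To check (1), let $z\prec\omega\in S$, so that $\nu(z)\le1$. If $\varphi(z)\le-c$, there is nothing to prove. Otherwise $z\in W$, $\varphi(z)=\log|g(z)|$ and $\nu(z)>e^{-c}$. Then (13) holds, and (14) gives $\varphi(z)\le\varphi(\omega)$. ∎

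**Proof of Theorem 7.** Write $\sigma=\rho+\theta v$, and let $F$ be the Fisher information associated with the composite in question.

*Converse.* For each fixed $s>1$, we claim that $D_s^\bullet\le sF\theta^2/2+o(\theta^2)$ for both orders of $\rho,\sigma$. For the maximal tensor product, this is the Taylor expansion of the classical Rényi divergence. It is uniform over measurements because $|m_j(v)|/m_j(\rho)$ is bounded.

For the minimal tensor product, any decomposition in the definition of $F_{\rm prep}$ prepares $\rho$ and $\sigma$ from the distributions $U(y_i)$ and $(1+\theta\ell_i)U(y_i)$. Every effect induces a classical test between their tensor powers. By data processing and Theorem 1(a), $D_s^{\min}$ is at most their Rényi divergence, which proves the claim.

With $I=F/2$, formula (10) now bounds the upper limit by
$$\inf_{s,t>1}\Big\{(s+t-1)I+\frac\kappa{s-1}+\frac\kappa t\Big\}=\Gamma(\kappa,I).$$

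*Achievability.* We first find, for every small $\delta>0$, a profile with
$$\varphi(\rho+\theta v)=-F'\theta^2/2+o(\theta^2),\qquad F'\ge F-\delta.\tag{15}$$
For the maximal tensor product, take $\max\{-D(m(\rho)\|m(\omega)),-1\}$ with $m$ nearly optimal.

For the minimal tensor product, regard $F_{\rm prep}$ as a function of $(\rho,v)\in V\times V$. It is sublinear, and finite on $\operatorname{int}C\times V$. It therefore has a linear minorant $(x,u)\mapsto2h(u)-k(x)$ that is exact at $(\rho,v)$. Evaluating at $(x,\ell x)$ with $x\in S$ gives $2\ell h(x)-k(x)\le\ell^2$ for all real $\ell$. Hence $h^2\le k$ on $S$.

Replace $(h,k)$ by
$$\big(h-h(\rho)U,\ \ k-2h(\rho)h+(h(\rho)^2+\delta)U\big).$$
The new pair satisfies $h(\rho)=0$ and $h^2<k$ on $S$, and
$$F':=h(v)^2/k(\rho)\ge2h(v)-k(\rho)\ge F-\delta.$$
Lemma 8 now gives (15).

Next we move the peak of $\varphi$. Fix a small $\eta>0$. For fixed real $b$ and small $\theta$, the invertible affine map $L_b(\omega)=(1-\eta)(\omega-b\theta v)+\eta\rho$ sends $S$ into $S$. Hence $\varphi\circ L_b$ is a profile. Its value at $\rho+j\theta v$, for $j=0,1$, is $-I'(j-b)^2\theta^2+o(\theta^2)$, where $I'=(1-\eta)^2F'/2$.

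Put $a=(1-\eta)\sqrt{\kappa/I'}$ and $a'=\max\{a,1\}+\eta$. For small $\eta$ we have $a'>a\ge a'-1$. Thus $(\varphi\circ L_{-a},\varphi\circ L_{a'})$ is feasible in (2) for small $\theta$, with value
$$I'\big[(a+1)^2-(a'-1)^2\big]\theta^2+o(\theta^2).$$
As $\eta\to0$, the coefficient tends to $\Gamma(\kappa,F'/2)$. Finally let $\delta\to0$. ∎

**Remark.** For a qubit, let $\rho=(\mathbb 1+xX)/2$ and $v=Z/2$, where $X,Z$ are Pauli matrices and $0<x<1$. Apply Lemma 8 with $h=Z$ and $k=(1+x^2+\delta)\mathbb 1-2xX$. The pair $(\varphi,0)$ shows that, for all $K>0$,
$$E_{\min}(K)\ge\frac{\theta^2}{2(1-x^2+\delta)}+o(\theta^2).$$
By contrast, (10) gives
$$\lim_{K\downarrow0}E_{\mathrm Q}(K)\le D(\rho\|\sigma)=\frac{\operatorname{artanh}x}{2x}\,\theta^2+o(\theta^2),$$
which is smaller when $\delta$ and $\theta$ are small.

The channel theorem of [3] equates parallel protocols with all positive multilinear ones. The example shows that this equivalence fails under limited postselection, already for channels with trivial input. Strategies described by positive semidefinite testers behave differently, since Zhu and Wang [15] parallelise them with only a polynomial loss in probability.

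### B. A characterisation of classical theories

The minimal and maximal tensor products of two non-classical cones always differ [16]. We now show that, for copies of one system, the difference is visible in the error exponents of i.i.d. states. The argument uses the notion of joint classicality from the no-broadcasting theorem [17].

**Theorem 9.** *A GPT satisfies $E_{\max}(K)=E_{\min}(K)$ for all pairs of states and all $K>0$ if and only if it is classical.*

**Proof.** For a simplex, the two tensor products coincide. Conversely, suppose that the exponents agree. Since $\Gamma$ is strictly increasing in its second argument, Theorem 7 gives $F_{\rm meas}=F_{\rm prep}$ for all interior $\rho$ and all directions $v$.

Both optima are attained. By Carathéodory's theorem, a bounded number of terms suffices in each. The function $e\mapsto e(v)^2/e(\rho)$ extends continuously to $C^*$, which settles the supremum. For the infimum, pass to a minimising sequence in which the $y_i$ converge. If $y_i\to0$, then $\ell_iy_i\to0$, because $\ell_i^2U(y_i)$ is bounded. Such terms can be dropped, and in the remaining terms $\ell_i$ is bounded.

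Take distinct interior states $\rho,\sigma$ and put $v=\sigma-\rho$. The equality $\mathbb E[\ell^2]=\mathbb E[\mathbb E[\ell\mid j]^2]$ means that the outcome $j$ determines $\ell$. Merge the terms, and the outcomes, that have the same value of $\ell$. We obtain states $x_i$ and a measurement $m$ with
$$m_j(x_i)=\delta_{ij},\qquad\rho=\sum_im_i(\rho)x_i,\qquad\sigma=\sum_im_i(\sigma)x_i.\tag{16}$$
The $x_i$ are linearly independent, so there are at most $\dim V$ of them. By compactness, every pair of states in $S$ has a representation (16).

For two distinct extreme points, each must be one of the $x_i$, so some effect distinguishes them perfectly. The extreme points are thus uniformly separated, and $S$ is a polytope.

For each facet $\mathcal F$, let $f_{\mathcal F}\in C^*$ vanish on $\mathcal F$ and have maximum $1$ on $S$. Take $\rho$ and $\sigma$ in the relative interiors of distinct facets $\mathcal F$ and $\mathcal G$. Since $\rho\notin\mathcal G$, some $x_i$ in (16) lies outside $\mathcal G$. As $\mathcal G$ is a face, $m_i(\sigma)=0$. Thus $m_i$ vanishes on $\mathcal G$, and $m_i(x_i)=1$ forces $m_i=f_{\mathcal G}$. Likewise, another element of $m$ equals $f_{\mathcal F}$. Hence $f_{\mathcal F}+f_{\mathcal G}\le U$.

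At a point where $f_{\mathcal F}=1$, all the other facet functionals therefore vanish. These functionals are consequently linearly independent. So $S$ has at most $\dim V=\dim S+1$ facets, and it is a simplex. ∎

## VI. Discussion

The Hilbert metric reflects just one property of profiles, namely inequality (11). All composites share this property, which explains the universality found in [3]. A bound on postselection makes the normalisation $\varphi\le0$ matter as well, and the composites then separate in every non-classical theory.

Although (2) contains no limit over copies, it is in general an infinite-dimensional convex optimisation, and we make no claim about its computational cost. For composites other than the three treated here we obtain only bounds. Our hypotheses are also i.i.d., so correlated families such as the set of all separable states are not covered. Determining the trade-off for those families remains open.
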